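\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{How much randomisation does inference in a sparse linear model need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of a treatment coefficient in a linear model with $n$ observations, $p\geq n$ fixed covariates, an $s$-sparse nuisance vector and Gaussian errors of known variance. For every covariate matrix with bounded normalised columns that satisfies a compatibility condition, and every distribution of the treatment vector, one semidefinite program decides, up to logarithmic factors in $s$, whether efficient estimation is possible. For typical realisations of well-conditioned Gaussian covariates, with $p$ polynomially larger than $n$ and $s\log p=o(n)$, we find the threshold with no logarithmic gap. Some design with $K$ possible assignments allows efficient estimation if and only if $Kn/(s\log p)^2\to\infty$, and it is then enough to use a partially penalised Lasso.
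\end{abstract}

\section{Introduction}

\citet{LS} showed that a Lasso which leaves the variable of interest unpenalised estimates its coefficient as well as if the other coefficients were known, provided that this variable is very nearly uncorrelated with all the others. They proposed de-biasing when it is not. In an experiment the variable of interest is the treatment, so these correlations are partly a matter of choice. We can make them small by balancing, or unpredictable by randomising. In this paper we ask which assignment mechanisms allow efficient inference by any method at all.

Earlier work concerns the two extremes. With no randomness in the design, the de-biased Lasso \citep{ZZ,vdG,JM14} is typically justified when $s\log p=o(n^{1/2})$, and \citet{CG} establish a corresponding lower bound for random designs of unknown covariance. Nearly linear sparsity can be tolerated when treatment is randomised unit by unit \citep{Wager}, or when the whole design is Gaussian with known covariance \citep{JM18,BZ}. Cluster randomisation, tightly balanced designs and selection from a short list of assignments all lie in between. The design literature offers both Bayesian arguments against randomising \citep{Kasy} and worst-case arguments in favour of it \citep{Efron,Wu,Kallus,HSSZ}. The latter generally fix a linear estimator, and often lead to the largest eigenvalue of the covariance matrix of the assignment. Recently, \citet{Cyt} has studied the limits of balancing in high dimensions, and \citet{SDT} have optimised jointly over designs and estimators in a different model.

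Section~\ref{Sec:General} gives a criterion that covers every assignment distribution, including those that depend on the covariates. Under Gaussian errors it is necessary, and under a compatibility condition it is also sufficient, up to logarithmic factors in $s$. Section~\ref{Sec:Gauss} removes these factors for well-conditioned Gaussian covariates of polynomial dimension. There, efficiency can be achieved exactly when the number of coin tosses used to assign the whole sample exceeds $\log_2\{(s\log p)^2/n\}$ by a diverging amount. We know of no earlier result that quantifies the randomisation needed in this model.

\section{Which designs allow efficient inference?}
\label{Sec:General}

Consider the model
\[
Y=\theta x+\bZ\beta+\epsilon,\qquad \epsilon\sim N_n(0,I),
\]
where $\bZ\in\R^{n\times p}$ is deterministic, $p\geq n$, and the columns $Z_j$ have Euclidean length at most $2n^{1/2}$. A \emph{design} is a distribution $\mu$ on $\{x\in\R^n:\|x\|_2^2=n\}$, for instance on $\{-1,1\}^n$. It may depend on $\bZ$. The treatment vector $x$ is drawn from $\mu$ independently of $\epsilon$, and is observed. The parameters satisfy $\|\beta\|_0\leq s$, where $1\leq s\leq p$, and the mild bound $|\theta|\leq n$. Everything may vary with $n$. We call a possibly randomised estimator \emph{efficient} if
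\[
n^{1/2}(\hat\theta-\theta)\stackrel{d}{\rightarrow}N(0,1)\qquad\text{uniformly in }(\theta,\beta),
\]
which is what least squares would achieve if $\beta$ were known. Thus the worst-case $\beta$ may depend on $\bZ$ and $\mu$, but not on the realised assignment.

Let $\Lambda:=n^{-1}\E(xx^T)$, which has trace one. Writing $\|\cdot\|_*$ for the nuclear norm, define
\begin{equation}
\label{Eq:D}
D(\rho):=\min_{H\succeq0}\Bigl\{\|\Lambda-H\|_*+\frac{\rho}{n^{1/2}}\max_{j}\|HZ_j\|_2\Bigr\}.
\end{equation}
This function is concave and increasing, with $D(0)=0$ and $D\leq1$. The sufficiency half of our first result uses a condition on the covariates alone.
\begin{description}
\item[\textbf{(A1)}] For some $\phi_0>0$ not depending on $n$, we have $\|h_S\|_1^2\leq s\|\bZ h\|_2^2/(n\phi_0^2)$ whenever $|S|\leq s$ and $\|h_{S^c}\|_1\leq3\|h_S\|_1$.
\end{description}

\begin{thm}
\label{Thm:General}
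Consider any sequence of covariate matrices and designs as above.
\begin{enumerate}
\item[(a)] If an efficient estimator exists, then $D(s/\log p)\to0$.
\item[(b)] If \textbf{(A1)} holds and $D(s\log^3p)\to0$, then an efficient estimator exists. Given a minimiser in~\eqref{Eq:D} for $\rho=s\log^3p$, it can be computed by solving $O(\log n)$ Lasso problems and linear programs.
\end{enumerate}
\end{thm}

The design enters the criterion only through its second moments. To interpret it, let $\Theta_j:=x^TZ_j/n$. The choice $H=\Lambda$ gives
\[
D(\rho)\leq\rho\,\|\Lambda\|_{\op}^{1/2}\max_j(\E\Theta_j^2)^{1/2},
\]
the product of a measure of predictability and a measure of imbalance. When $x$ is deterministic this is $\rho\|\Theta\|_\infty$, and we recover the condition of \citet{LS} up to logarithms. In that case $D(\rho)\to0$ is equivalent to the existence of a de-biasing vector $w$ with $\|w-x\|_2=o(n^{1/2})$ and $\rho\|\bZ^Tw\|_\infty=o(n)$: take $w=Hx$ in one direction and $H=ww^T/n$ in the other. For pairwise independent fair signs, $D(\rho)\leq2\rho/n$. For $K$ equal clusters with independent fair signs, $D(\rho)\leq\rho\max_j\|PZ_j\|_2/(Kn^{1/2})$, where $P$ replaces each entry by its cluster mean.

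The idea behind part~(a), which is proved in the Appendix, is that a prior on sparse vectors can imitate a dense random effect. One prior then reduces the Fisher information for many assignments at once. For part~(b), we refit the Lasso residuals in the metric defined by $H$. The difficulty is that any fit depends on $x$ through the unknown term $\theta x$. We hide this term under simulated noise, and reduce the noise gradually as our knowledge of $\theta$ improves.

In all proofs we write $u:=n^{-1/2}x$, $\bA:=n^{-1/2}\bZ$, $t:=n^{1/2}\theta$, $b:=n^{1/2}\beta$ and $k:=s\log p$, so that
\[
Y=tu+\bA b+\epsilon,\qquad \|u\|_2=1,\qquad \|A_j\|_2\leq2,\qquad\Lambda=\E(uu^T).
\]
The positive constants $c,C$ depend only on the constants in our assumptions. We need two standard facts. First, let $Q$ be a deterministic orthogonal projection for which $Q\bZ$ satisfies \textbf{(A1)}, and let $\lambda:=12\log^{1/2}p$. Let $\tilde b_Q(y)$, chosen as a function of $Qy$, minimise $\frac12\|Q(y-\bA b')\|_2^2+\lambda\|b'\|_1$ over $b'$. With probability at least $1-2p^{-7/2}$ we have $\|\bA^TQ\epsilon\|_\infty\leq\lambda/2$, and then $h:=\tilde b_Q(\bA b+\epsilon)-b$ satisfies
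\begin{equation}
\label{Eq:Lasso}
\|h\|_1\leq4s^{1/2}\|h\|_2,\qquad \|Q\bA h\|_2^2+\frac\lambda2\|h\|_1\leq\frac{3\lambda^2s}{\phi_0^2};
\end{equation}
see \citet{BRT} or the Appendix of \citet{LS}. Second, if $y=\bA b+\sigma\epsilon$ and $\delta$ is deterministic, then Cauchy--Schwarz applied to the likelihood ratio gives, for every Borel set $\mathcal E$,
\begin{equation}
\label{Eq:Shift}
\Prob\{(u,y+\delta u)\in\mathcal E\}\leq e^{\delta^2/(2\sigma^2)}\,\Prob\{(u,y)\in\mathcal E\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:General}(b)]
Let $H$ attain $D(s\log^3p)$ and put $\vartheta:=\max_j\|HA_j\|_2$, so that $(k\vartheta)^{1/2}\log p\to0$. Let $w:=H^{1/2}\Lambda^{-1/2}u$, using the pseudo-inverse. Then $\E(ww^T)\preceq H$. Since $u$ lies in the range of $\Lambda$ almost surely,
\begin{equation}
\label{Eq:w}
\E\|w-u\|_2^2\leq\|H^{1/2}-\Lambda^{1/2}\|_F^2\leq\|H-\Lambda\|_*\to0,
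\end{equation}
where the second step is the inequality of \citet{PS}.

For $y\in\R^n$, let $\hat b(y)$ minimise $\|b'-\tilde b_I(y)\|_1$ subject to
\[
\|\bA^TH(y-\bA b')\|_\infty\leq3\vartheta\log^{1/2}p.
\]
This weighted Dantzig selector \citep{CT} is always feasible, by weighted least squares. Suppose that $y=\bA b+\epsilon$. With probability at least $1-4p^{-7/2}$, the vector $b$ is feasible and~\eqref{Eq:Lasso} holds with $Q=I$. On this event $\|\hat b-b\|_1\leq2\|\tilde b_I-b\|_1\leq Cs\log^{1/2}p$, so
\[
(\hat b-b)^T\bA^TH\bA(\hat b-b)\leq6\vartheta\log^{1/2}p\,\|\hat b-b\|_1\leq Ck\vartheta.
\]
Put $\hat v_\sigma(y):=\sigma\bA\hat b(y/\sigma)$. Sparsity is invariant under scaling, and $w$ is independent of $\epsilon$. Chebyshev's inequality conditional on $\epsilon$, followed by~\eqref{Eq:Shift}, therefore shows that for all $\sigma,a>0$ and deterministic $|\delta|\leq\sigma$,
\begin{equation}
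\label{Eq:Step}
\Prob\bigl\{|w^T(\hat v_\sigma(\bA b+\delta u+\sigma\epsilon)-\bA b)|>a\sigma\bigr\}\leq C\{(k\vartheta)^{1/2}/a+p^{-1}\}.
\end{equation}

We now apply Le Cam's discretised one-step construction \citep[Section~5.7]{vdV} at a decreasing sequence of noise levels. Let $l_1:=\lceil\log_2n^{3/2}\rceil$, $l_0:=\lceil\log_2\log n\rceil$ and $t_{l_1}:=0$, and draw $\zeta\sim N_n(0,I)$ independently of the data. For $l=l_1,l_1-1,\ldots,l_0$, set
\[
\hat t_l:=\frac{w^T\bigl\{Y-\hat v_{2^l}\bigl(Y-t_lu+(4^l-1)^{1/2}\zeta\bigr)\bigr\}}{w^Tu},
\]
and let $t_{l-1}$ be a point of $2^{l-1}\mathbb Z$ nearest to $\hat t_l$. The estimator is $\hat\theta:=n^{-1/2}\hat t_{l_0}$, or zero if $w^Tu=0$. We have
\[
\hat t_l-t=\frac{w^T\epsilon-e_l(t_l)}{w^Tu},\qquad\text{where}\quad e_l(t'):=w^T\bigl\{\hat v_{2^l}\bigl(Y-t'u+(4^l-1)^{1/2}\zeta\bigr)-\bA b\bigr\}.
\]
The set $\mathcal T_l:=\{t'\in2^l\mathbb Z:|t'-t|\leq2^l\}$ is deterministic and has at most three elements, and~\eqref{Eq:Step} applies to $e_l(t')$ for each of them. By~\eqref{Eq:w} and a union bound over $O(\log n)$ pairs $(l,t')$, with probability tending to one,
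\[
w^Tu\geq1/2,\qquad|w^T\epsilon|\leq2^{l_0}/16,\qquad\max_{t'\in\mathcal T_l}|e_l(t')|\leq2^l/16\quad(l_0\leq l\leq l_1).
\]
On this event, $t_l\in\mathcal T_l$ implies that $|\hat t_l-t|\leq2^{l-2}$, and hence that $t_{l-1}\in\mathcal T_{l-1}$. Since $t_{l_1}\in\mathcal T_{l_1}$, we obtain $t_{l_0}\in\mathcal T_{l_0}$. Finally, $2^{l_0}(k\vartheta)^{1/2}\to0$, so~\eqref{Eq:Step} yields $\max_{t'\in\mathcal T_{l_0}}|e_{l_0}(t')|=o_P(1)$. Thus $\hat t_{l_0}-t=u^T\epsilon+o_P(1)$ uniformly in the parameters, and $u^T\epsilon\sim N(0,1)$.
\end{proof}

\section{How many coin tosses are needed?}
\label{Sec:Gauss}

We can be more precise when the covariates are a realisation of a Gaussian matrix.
\begin{description}
\item[\textbf{(A2)}] The rows of $\bZ$ are drawn independently from $N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[\kappa^{-1},\kappa]$. Moreover, $n^{1+\gamma}\leq p\leq n^{1/\gamma}$ and $s\log p=o(n)$. Here $\kappa\geq1$ and $\gamma\in(0,1/2)$ are fixed.
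\end{description}
Once drawn, $\bZ$ is held fixed, and we never average the performance of an estimator over it. A statement holds \emph{for typical covariates} if there are sets $\mathcal Z_n$, with $\Prob(\bZ\in\mathcal Z_n)\to1$, such that it holds along every sequence of matrices from these sets. Put
\[
d:=\frac{(s\log p)^2}{n},\qquad F(d):=\max\{\tr(\Lambda\Psi):0\preceq\Psi\preceq I,\ \tr\Psi\leq d\}.
\]
In words, $F(d)$ is the sum of the $d$ largest eigenvalues of $\Lambda$, interpolated linearly between integers. Let the columns of $\mathbf V$ be the leading $\lfloor d\rfloor$ eigenvectors of $\Lambda$, and let $\hat\theta_{\mathrm L}$ be the first component of a minimiser over $(\theta,\alpha,\beta)$ of
\[
\frac1{2n}\|Y-\theta x-\mathbf V\alpha-\bZ\beta\|_2^2+12\sqrt{\frac{\log p}{n}}\,\|\beta\|_1.
\]
This is the estimator of \citet{LS} with $(x,\mathbf V)$ as the unpenalised variables. It involves no de-biasing.

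\begin{thm}
\label{Thm:Gauss}
Assume \textbf{(A2)}.
\begin{enumerate}
\item[(a)] For typical covariates, every sequence of designs that admits an efficient estimator has $F(d)\to0$. This includes designs that depend on $\bZ$.
\item[(b)] If a sequence of designs does not depend on $\bZ$ and has $F(d)\to0$, then $\hat\theta_{\mathrm L}$ is efficient for typical covariates.
\end{enumerate}
\end{thm}

For example, suppose that clusters formed without reference to $\bZ$ receive independent fair signs. The non-zero eigenvalues of $\Lambda$ are then the relative cluster sizes. Under \textbf{(A2)}, with $d\geq1$, efficiency is therefore possible exactly when the $\lfloor d\rfloor$ largest clusters contain a vanishing fraction of the units. This restriction arises although the errors are independent and the model is correct.

\begin{cor}
\label{Cor:K}
Assume \textbf{(A2)}, let $K=K_n$ be a positive integer, and let $\mathcal M_K$ be the class of designs, possibly depending on $\bZ$, with at most $K$ support points. For typical covariates:
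\begin{enumerate}
\item[(a)] some sequence of designs in $\mathcal M_K$ admits an efficient estimator if and only if $K/d\to\infty$;
\item[(b)] if in addition $s\leq\min(n,p^{1/2})^{1-\gamma}$, then
\[
\inf_{\mu\in\mathcal M_K}\inf_{\hat\theta}\sup_{\theta,\beta}\E(\hat\theta-\theta)^2\asymp\frac1n+\frac{(s\log p)^2}{n^2K}.
\]
\end{enumerate}
Both upper bounds are attained by a design on $\{-1,1\}^n$ that uses at most $\log_2K$ fair coin tosses. Both lower bounds hold for all designs supported in a subspace of dimension at most $K$.
\end{cor}

If $s=\lfloor n^a\rfloor$ with $1/2<a<1$, then $(2a-1+o(1))\log_2n$ tosses are thus necessary and sufficient. The list of candidate assignments is fixed in advance, and $\beta$ may depend on it. No amount of balancing shortens the list by more than a constant factor.

Our results assume Gaussian errors of known variance and a constant treatment effect, and they exclude assignments that adapt to earlier responses. For general covariates, and for sufficiency under covariate-dependent designs, we have located the threshold only up to the logarithmic factors in Theorem~\ref{Thm:General}.

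\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Give $b$ a prior on $s$-sparse vectors, independent of $(u,\epsilon)$, and let $W:=\bA b+\epsilon$. Conditionally on $u$, the observation $Y=tu+W$ follows a location family with score $\E(u^T\epsilon\mid W,u)$. Write $\mathcal I(u)$ for its Fisher information. If an efficient estimator exists, then for every sequence of priors
\begin{equation}
\label{Eq:Info}
\liminf_{n\to\infty}\E\,\mathcal I(u)\geq1.
\end{equation}
Indeed, the laws $P_t$ of $(u,Y)$ satisfy $\int(dP_t^{1/2}-dP_0^{1/2})^2\leq t^2\E\mathcal I(u)/4$, and for fixed $t$ the statistic $n^{1/2}\hat\theta$ converges in distribution under $P_t$ to $N(t,1)$. Hellinger distance decreases under randomised maps and is weakly lower semicontinuous. Hence $2-2e^{-t^2/8}\leq(t^2/4)\liminf\E\mathcal I(u)$, and we let $t\to0$.

The next lemma combines the score projection behind the inequality of \citet{Stam} with a Poissonised form of Maurey's sampling method. Let $\xi\in[-\pi,\pi]^n$ have independent coordinates with density $\pi^{-1}\cos^2(\cdot/2)$. Given $\Gamma\in\R^{n\times n}$ and a unit vector $u$, put
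\[
g:=\Gamma^T(I+\Gamma\Gamma^T)^{-1}u,\qquad J(u):=u^T(I+\Gamma\Gamma^T)^{-1}u.
\]
Then $u-\Gamma g=(I+\Gamma\Gamma^T)^{-1}u$, and diagonalising $\Gamma\Gamma^T$ shows that
\begin{equation}
\label{Eq:Id}
J(u)=\|u-\Gamma g\|_2^2+\|g\|_2^2=1-\|\Gamma g\|_2^2-\|g\|_2^2.
\end{equation}

\begin{lem}
\label{Lem:Info}
Let $(z_i)$ be finitely many multiples of columns of $\bA$. Let $\nu_i:[-\pi,\pi]^n\to[0,\infty)$ be Lipschitz functions whose sum is a constant $\bar\nu\leq s/4$. Write $\dot\nu_i$ for the derivative of $\nu_i$ at $\xi$ in the direction $g$, and set
\[
T_l:=\sum_i\dot\nu_iz_i^{\otimes l},\qquad r(u)^2:=\E_\xi\Bigl\{\|T_1-\Gamma g\|_2^2+\sum_{l\geq2}\frac{\|T_l\|_F^2}{l!}\Bigr\}.
\]
Then there is a single prior on $s$-sparse vectors for which
\[
\mathcal I(u)^{1/2}\leq J(u)^{1/2}+r(u)+2e^{-s/4}\qquad\text{for every unit vector }u.
\]
\end{lem}

\begin{proof}
Let $N$ be independent of $\xi$, with the Poisson$(\bar\nu)$ distribution conditioned to be at most $s$. Given $\xi$ and $N$, draw $N$ indices independently with probabilities $\nu_i(\xi)/\bar\nu$. The sum of the corresponding $z_i$ is $\bA b$ for an $s$-sparse vector $b$, and this defines the prior. By the Chernoff and Markov inequalities, $\Prob(N=s)\leq\frac43e^{\bar\nu(e-1)-s}\leq4e^{-s/2}$.

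Fix $u$ and a bounded measurable function $f$. Then
\[
G(\xi):=\E\{f(W)\mid\xi\}=\Bigl(\sum_{l=0}^s\frac{\bar\nu^l}{l!}\Bigr)^{-1}\sum_{l=0}^s\frac1{l!}\sum_{i_1,\ldots,i_l}\nu_{i_1}\cdots\nu_{i_l}\,\E f(z_{i_1}+\cdots+z_{i_l}+\epsilon).
\]
Let $\Xi:=\sum_i\dot\nu_i\exp(z_i^T\epsilon-\|z_i\|_2^2/2)-(\Gamma g)^T\epsilon$. Differentiating and then shifting the Gaussian measure gives, for almost every $\xi$,
\[
\partial_gG(\xi)=\E\Bigl\{\mathbf 1_{\{N<s\}}\sum_i\dot\nu_if(W+z_i)\Bigm|\xi\Bigr\}=\E\bigl[\mathbf 1_{\{N<s\}}f(W)\{\Xi+(\Gamma g)^T\epsilon\}\bigm|\xi\bigr].
\]
Integration by parts gives $\E\,\partial_gG(\xi)=\E\{f(W)U\}$, where $U:=\sum_jg_j\tan(\xi_j/2)$ has mean zero and variance $\|g\|_2^2$. Consequently,
\[
\E\{f(W)u^T\epsilon\}=\E\bigl[f(W)\bigl\{(u-\Gamma g)^T\epsilon+U-\mathbf 1_{\{N<s\}}\Xi+\mathbf 1_{\{N=s\}}(\Gamma g)^T\epsilon\bigr\}\bigr].
\]
As $f$ is arbitrary, the score is the conditional expectation given $W$ of the expression in braces. By~\eqref{Eq:Id}, the sum of its first two terms has second moment $J(u)$, and its last term has second moment at most $4e^{-s/2}$. Finally, $\sum_i\dot\nu_i=0$, so the Hermite expansion of $\Xi$ in $\epsilon$ gives $\E\Xi^2=r(u)^2$. The result follows from the Jensen and Minkowski inequalities.
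\end{proof}

In applying the lemma, we specify for each column $j$ a measure on a fixed finite subset of $\R$. An atom at $a$ represents the vector $z_i=aA_j$, and its mass is $\nu_i$.

\begin{proof}[Proof of Theorem~\ref{Thm:General}(a)]
Suppose that $D(s/\log p)$ is bounded away from zero along a subsequence, and work along it. Since $D(\rho)\leq2\rho$, we have $s\to\infty$. Let $\rho:=c_1s/\log p$ for a small constant $c_1\in(0,1)$. By concavity, $D(\rho)$ is also bounded away from zero.

The objective in~\eqref{Eq:D} is the maximum of $\tr\{B(\Lambda-H)\}+\tr(H\bA L)$ over symmetric $B$ with $\|B\|_{\op}\leq1$ and matrices $L\in\R^{p\times n}$ whose rows $L_j^T$ satisfy $\sum_j\|L_j\|_2\leq\rho$. By the minimax theorem there is such a pair for which, with $\Gamma:=\bA L$,
\[
D(\rho)=\tr(B\Lambda)\qquad\text{and}\qquad z^TBz\leq z^T\Gamma z\quad\text{for all }z\in\R^n.
\]
Take $z=u-\Gamma g$, so that $\|z\|_2\leq1$ and $\Gamma^Tz=g$. By~\eqref{Eq:Id},
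\[
u^TBu\leq z^TBz+2\|\Gamma g\|_2\leq\|g\|_2+2\|\Gamma g\|_2\leq\{5(1-J(u))\}^{1/2}.
\]
Averaging over $u$ gives $\E J(u)\leq1-D(\rho)^2/5$. To contradict~\eqref{Eq:Info}, it now suffices to construct $(\nu_i)$ with $\sup_ur(u)\to0$.

We use moment matching, as in \citet{LNS}. Let $q:=\lceil8\log p\rceil$ and $a_0:=(q/32)^{1/2}$. Bernstein's inequality states that $|P'(0)|\leq(q/a_0)\sup_{[-a_0,a_0]}|P|$ for polynomials $P$ of degree at most $q$. By the Hahn--Banach and Carath\'eodory theorems, there is therefore a finitely supported signed measure $\varsigma$ on $[-a_0,a_0]$, of total variation at most $(32q)^{1/2}$, with $\int P\,d\varsigma=P'(0)$ for all such $P$.

Put $\bar b_j:=\pi(10\log p)^{1/2}\|L_j\|_2$, and let $b_j(\xi)$ be $L_j^T\xi$ truncated to $[-\bar b_j,\bar b_j]$. Give column $j$ the non-negative measure $\bar b_j|\varsigma|+b_j(\xi)\varsigma$. As $\varsigma(\R)=0$, the total mass is constant. It is at most $C\rho\log p$, which is at most $s/4$ when $c_1$ is small. Moreover,
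\[
T_l=\Bigl(\int a^l\,d\varsigma(a)\Bigr)\sum_j\dot b_jA_j^{\otimes l},
\]
where $\dot b_j=0$ if the $j$th truncation is active and $\dot b_j=L_j^Tg$ otherwise. Each truncation is active with probability at most $2p^{-5}$, by Hoeffding's inequality. Hence $\E_\xi\|T_1-\Gamma g\|_2^2\leq8\rho^2p^{-5}$. We have $T_l=0$ for $2\leq l\leq q$, and since $\sum_j|\dot b_j|\leq\rho$,
\[
\sum_{l>q}\frac{\|T_l\|_F^2}{l!}\leq32q\rho^2\sum_{l>q}\frac{(q/8)^l}{l!}\leq32q\rho^2\sum_{l>q}(e/8)^l\leq32q\rho^2p^{-8}.
\]
Both bounds tend to zero, because $\rho\leq s\leq p$.
\end{proof}

For Gaussian covariates we use the two-sided Chevet inequality \citep[Theorem~11.2.4]{Ver}. Write $\omega(\cdot)$ for Gaussian width. If $\mathbf G$ has independent $N(0,1)$ entries and $\mathcal S_1,\mathcal S_2$ are bounded symmetric sets, then
\begin{equation}
\label{Eq:Chevet}
\E\sup_{a\in\mathcal S_1}\Bigl|\sup_{h\in\mathcal S_2}a^T\mathbf Gh-\|a\|_2\,\omega(\mathcal S_2)\Bigr|\leq C\omega(\mathcal S_1)\sup_{h\in\mathcal S_2}\|h\|_2.
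\end{equation}

\begin{lem}
\label{Lem:Gauss}
Assume \textbf{(A2)} and let $p_0:=\min(p,n^2)$. There is $c_0=c_0(\kappa,\gamma)\in(0,1]$ such that, with probability tending to one, $\bZ$ has the following property. For every $\Psi\succeq0$ with $\tr\Psi\leq c_0d$, some prior on $s$-sparse vectors satisfies
\[
\mathcal I(u)^{1/2}\leq\{u^T(I+\Psi)^{-1}u\}^{1/2}+(n^{1+\gamma/2}/p_0)^{1/2}+2e^{-s/4}\qquad\text{for every unit vector }u.
\]
\end{lem}

\begin{proof}
We retain only the first $p_0$ columns of $\bA$. Let $m:=\lceil p_0n^{-\gamma/5}\rceil$, so that $m/n\to\infty$, and let $\mathcal B:=\{h\in\R^{p_0}:\|h\|_1\leq1,\|h\|_2\leq m^{-1/2}\}$. We claim that, with probability tending to one:
\begin{enumerate}
\item[(i)] $\bA\bA^T\succeq c(p_0/n)I$, $\max_j\|A_j\|_2^2\leq2$ and $\max_j\sum_{j'}(A_j^TA_{j'})^4\leq C\log^2n$;
\item[(ii)] $\bA\mathcal B$ contains the centred Euclidean ball of radius $c(n^{-1}\log n)^{1/2}$;
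\item[(iii)] $\|\sum_ja_j(A_jA_j^T-I/n)\|_F^2\leq n^{\gamma/5}\|a\|_2^2$ for all $a\in\R^{p_0}$.
\end{enumerate}
Property (i) follows from the usual bound on the smallest singular value of a Gaussian matrix, together with $\max_{j,j'}|A_j^TA_{j'}-\Sigma_{jj'}|\leq C(n^{-1}\log n)^{1/2}$ and $\sum_{j'}\Sigma_{jj'}^4\leq\kappa^2$.

Property (ii) is a form of the quotient property \citep{Woj}. Apply~\eqref{Eq:Chevet} to the unit sphere of $\R^n$ and to $\Sigma^{1/2}\mathcal B$. The right-hand side is at most $C(n/m)^{1/2}\to0$. By the Sudakov--Fernique inequality, $\omega(\Sigma^{1/2}\mathcal B)\geq\kappa^{-1/2}\omega(\mathcal B)$. Also, $\omega(\mathcal B)$ is at least the expected average of the $m$ largest of $p_0$ independent absolute standard normal variables, which is at least $c\log^{1/2}n$. This bounds the support function of $\bA\mathcal B$ from below in every direction, as required.

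For (iii), add to $\bA$ an independent matrix with independent $N(0,(\kappa I-\Sigma)/n)$ rows. The sum $\tilde\bA$ has independent $N(0,\kappa/n)$ entries, and $v_j:=\tilde A_j\tilde A_j^T-\kappa I/n$ satisfies $\E(v_j\mid\bA)=A_jA_j^T-I/n$. Regard the $v_j$ as independent vectors in $\R^{n^2}$. By Jensen's inequality and \citet[Theorem~5.1]{Tropp}, the expectation of the best constant in (iii) is at most
\[
\E\Bigl\|\sum_jv_jv_j^T\Bigr\|_{\op}\leq C\Bigl\{p_0\|\E v_1v_1^T\|_{\op}+\log n\;\E\max_j\|v_j\|_2^2\Bigr\}\leq C\log n,
\]
since $\|\E v_1v_1^T\|_{\op}\leq2\kappa^2/n^2$. Markov's inequality completes the proof of the claim.

Now assume (i)--(iii), and write $\Psi=\Gamma\Gamma^T$, where $\Gamma$ has orthogonal columns. Then $\eta:=\Gamma\xi$ has $\|\eta\|_2^2\leq\pi^2c_0d$. By (ii), $\eta\in R\bA\mathcal B$ with $R:=C(c_0dn/\log n)^{1/2}$. Let $b^\circ(\eta)$ minimise $\|\eta-\bA h\|_2^2+(m/n)\|h\|_2^2$ over $\|h\|_1\leq R$. The minimum is at most $R^2/n$. The pair $(\bA b^\circ,(m/n)^{1/2}b^\circ)$ is the projection of $(\eta,0)$ onto a convex set, so it is a $1$-Lipschitz function of $\eta$. Define
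\[
b(\eta):=b^\circ(\eta)+\bA^T(\bA\bA^T)^{-1}\{\eta-\bA b^\circ(\eta)\}.
\]
By (i), this map is $C(n/m)^{1/2}$-Lipschitz, and it satisfies $\bA b(\eta)=\eta$ and $\|b(\eta)\|_1\leq\bar R:=CR$.

Let $\tau^2:=(\gamma/40)\log n$ and $\chi:=\tau^{-1}(\frac43\delta_\tau+\frac16\delta_{-2\tau})$, and let $\check\chi$ be the reflection of $\chi$ about zero. The moments $\chi_l$ of $\chi$ satisfy $\chi_1=1$, $\chi_2=2\tau$, $\chi_3=0$ and $|\chi_l|\leq3(2\tau)^{l-1}$. Put $e_0:=(\bar R-\|b(\eta)\|_1)/(2p_0)$, and give column $j$ the measure
\[
\{b_j(\eta)^++e_0\}\chi+\{b_j(\eta)^-+e_0\}\check\chi.
\]
The total mass is the constant $3\bar R/(2\tau)\leq Cc_0^{1/2}s\log p/\log n$, which is at most $s/4$ when $c_0$ is small. With $a_j:=|b_j(\eta)|+2e_0$, we have
\[
T_l=\chi_l\sum_j\dot b_jA_j^{\otimes l}\quad(l\text{ odd}),\qquad T_l=\chi_l\sum_j\dot a_jA_j^{\otimes l}\quad(l\text{ even}).
\]
Up to an additive constant, $a$ is the centred version of $(|b_j|)$. Thus $\sum_j\dot a_j=0$ and $\|\dot a\|_2^2\leq\|\dot b\|_2^2\leq Cn/m$, where we used $\|\Gamma g\|_2\leq1$.

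It follows that $T_1=\Gamma g$ and $T_3=0$, and (iii) gives $\|T_2\|_F^2\leq C\tau^2n^{\gamma/5}n/m$. For $l\geq4$, property (i) bounds the operator norm of the matrix with entries $(A_j^TA_{j'})^l$ by $C2^l\log^2n$. Hence, for large $n$,
\[
r(u)^2\leq C\frac nm\bigl(\tau^2n^{\gamma/5}+e^{8\tau^2}\log^2n\bigr)\leq\frac{Cn^{1+2\gamma/5}\log^2n}{p_0}\leq\frac{n^{1+\gamma/2}}{p_0},
\]
and Lemma~\ref{Lem:Info} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Gauss}]
(a) Suppose that $F(d)$ is bounded away from zero along a subsequence. Then so is $d$, and hence $s\to\infty$. Let $\Psi_*$ attain $F(d)$, and apply Lemma~\ref{Lem:Gauss} with $\Psi=c_0\Psi_*$. Since $(I+\Psi)^{-1}\preceq I-\Psi/2$ and $p_0\geq n^{1+\gamma}$, we obtain $\E\mathcal I(u)\leq1-c_0F(d)/2+o(1)$. This contradicts~\eqref{Eq:Info}.

(b) Let $Q$ be a projection of rank at least $n/2$ and let $M\succeq0$, neither depending on $\bZ$. With probability tending to one, $\max_j\|A_j\|_2\leq2$, and every $h$ with $\|h\|_1\leq4s^{1/2}\|h\|_2$ satisfies
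\[
\|Q\bA h\|_2\geq c\|h\|_2,\qquad\|M^{1/2}\bA h\|_2^2\leq Cn^{-1}(\tr M+k\|M\|_{\op})\|h\|_2^2.
\]
The first bound is the restricted eigenvalue property of Gaussian matrices \citep{RWY}, and it implies \textbf{(A1)} for $Q\bZ$. The second follows from~\eqref{Eq:Chevet} and Gaussian concentration. Indeed, the image under $M^{1/2}$ of the unit ball has width at most $(\tr M)^{1/2}$, and the image under $\Sigma^{1/2}$ of the unit vectors in the cone has width at most $Ck^{1/2}$. For such $\bZ$, whenever~\eqref{Eq:Lasso} holds, the Lasso error $h$ has $\|h\|_2^2\leq Ck$, so that
\begin{equation}
\label{Eq:Bias}
\|M^{1/2}\bA h\|_2^2\leq C\Bigl(\frac kn\tr M+d\|M\|_{\op}\Bigr).
\end{equation}

Let $Q$ project onto the orthogonal complement of the columns of $\mathbf V$, noting that $d=o(n)$, and take $M=Q\Lambda Q$. Then $\tr M\leq1$, $d\|M\|_{\op}\leq F(d)$ and $\E\|u-Qu\|_2^2\leq F(d)$. As $h=\tilde b_Q(\bA b+\epsilon)-b$ is independent of $u$, \eqref{Eq:Bias} gives $u^TQ\bA h=o_P(1)$. By~\eqref{Eq:Shift}, the same is true when $\bA b+\epsilon$ is replaced by $\bA b+\epsilon-zu$, for any fixed $z\in\R$.

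Now $\hat t:=n^{1/2}\hat\theta_{\mathrm L}$ minimises the convex function
\[
t'\mapsto\min_{b'}\Bigl\{\frac12\|Q(Y-t'u-\bA b')\|_2^2+\lambda\|b'\|_1\Bigr\},
\]
whose derivative is $-\psi(t')$, where $\psi(t'):=u^TQ\{Y-t'u-\bA\tilde b_Q(Y-t'u)\}$. We have shown that $\psi(t+z)=u^T\epsilon-z+o_P(1)$, uniformly in the parameters. By convexity,
\[
\Prob\{\psi(t+z)<0\}\leq\Prob(\hat t-t\leq z)\leq\Prob\{\psi(t+z)\leq0\},
\]
and both bounds converge to the standard normal distribution function at $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:K}]
Suppose that $\mu$ is supported in the range of a projection $P$ of rank at most $K$. Then $F(d)\geq\min(1,d/K)$, so Theorem~\ref{Thm:Gauss}(a) gives necessity in (a). For the lower bound in (b), apply Lemma~\ref{Lem:Gauss} with $\Psi=(c_0d/K)P$. The restriction on $s$ implies that $(1+d)n^{1+\gamma/2}/p_0\to0$. Also, $(1+d)e^{-s/2}\leq C$, because $d\leq s^2$ for large $n$. Thus $\mathcal I(u)\leq C/(1+d/K)$ almost surely. Give $t$ the squared cosine prior on $[-n^{3/2},n^{3/2}]$, whose Fisher information is $\pi^2n^{-3}$. The van Trees inequality \citep{GL}, applied conditionally on $u$, bounds the Bayes risk for $t$ from below by $\E[\{\mathcal I(u)+\pi^2n^{-3}\}^{-1}]\geq c(1+d/K)$.

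For the upper bounds, let $K'$ be the largest power of two not exceeding $\min(K,k)$. Then $d/K'\leq2d/K+2k/n$. Since $K'=o(n)$, there is a matrix $\bU\in\{\pm n^{-1/2}\}^{n\times K'}$ whose singular values lie in $[1/2,2]$ \citep[Theorem~4.6.1]{Ver}. Fix one, and let $u$ be its $i$th column, with $i$ chosen uniformly. Then $F(d)\leq d\|\Lambda\|_{\op}\leq4d/K'$, so Theorem~\ref{Thm:Gauss}(b) gives sufficiency in (a).

For (b), we leave all $K'$ candidate assignments unpenalised. Let $P$ project onto the range of $\bU$ and put $Q:=I-P$. Let $\hat t$ be the $i$th coordinate of $(\bU^T\bU)^{-1}\bU^T\{Y-\bA\tilde b_Q(Y)\}$, truncated to $[-n^{3/2},n^{3/2}]$. Because $Qu=0$, the error $h:=\tilde b_Q(Y)-b$ depends on neither $i$ nor $t$. Hence
\[
\E\{(\hat t-t)^2\mid\epsilon\}\leq\frac4{K'}\|P(\epsilon-\bA h)\|_2^2.
\]
We use~\eqref{Eq:Bias} with $M=P$ when~\eqref{Eq:Lasso} holds, and the truncation otherwise. This yields
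\[
\E(\hat t-t)^2\leq C(1+d/K')+8n^3p^{-7/2}\leq C(1+d/K),
\]
and division by $n$ completes the proof.
\end{proof}

\end{document}
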